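# Multi-agent Localization of a Common Reference Coordinate Frame: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence of the two frame localization laws of Tran and Ahn (2019). Agents moving in $\mathbb R^3$ estimate their poses from noise-free body velocities and relative poses over a fixed graph. For almost all initializations, their estimation errors in $SE(3)$ converge to one common constant transformation. Convergence is exponential under the first law if the graph has a spanning tree, and takes finite time under the second if the graph is connected and undirected. The proof invokes no consensus theorem, Jordan form or finite-time stability theorem. Two examples delimit the results. The settling-time bound printed in the original theorem needs the factor $2$ found in its proof, and under the first law the ordinary position error need not vanish if an agent escapes exponentially fast.

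## 1. Introduction

Suppose that $n$ rigid bodies move in space and that none of them knows the global coordinate frame. The orientation and position of body $i$ form its pose $\mathbf T_i(t)\in SE(3)$. The frame localization problem asks the bodies to recover these poses from relative measurements. Replacing every $\mathbf T_i$ by $\mathbf T_c^{-1}\mathbf T_i$, with $\mathbf T_c$ constant, changes no measurement, so recovery up to such a transformation is the most that can be asked.

The literature on orientations offers two approaches. Intrinsic algorithms evolve on the rotation group or the sphere (Tron and Vidal, 2014; Markdahl et al., 2016). Extrinsic algorithms run a consensus protocol on auxiliary variables in a vector space (Sarlette and Sepulchre, 2009), from which rotations can be recovered by orthonormalization (Lee and Ahn, 2017; Thunberg et al., 2017; Tran et al., 2019). Tran and Ahn (2019), cited below as [TA], carried the second approach to $SE(3)$.

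The exponential convergence proof in [TA], like that of Lee and Ahn (2017), imports the description of the spectrum of a directed Laplacian (Ren et al., 2004) and then passes to a Jordan form. Moreau (2004) avoids spectra, even for time-varying graphs, by propagating trajectory estimates from one set of vertices to the next. The finite-time proof in [TA] uses a block-matrix computation, a state-dependent Laplacian, an inequality for power sums and the criterion of Bhat and Bernstein (2000).

This paper reproves Theorems 3.1 and 4.1 of [TA] and their corollaries with three simplifications.

1. The spectral analysis is replaced by the fact that a row vector with zero sum annihilates a constant column. This gives the left eigenvector, the limit and the exponential rate together.
2. The block computations and the separate treatment of orientations and positions are replaced by two identities, (1) and (2). Almost global convergence then follows by evaluating one determinant at one point.
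3. Finite-time convergence follows by bounding each term of the edge energy by the whole sum.

The laws, the change of variables and the function $V$ of Section 4 are those of [TA], and the tools are classical. The first is Doeblin's argument for Markov chains (Stroock, 2005, Chapter 2); see Gaubert and Qu (2013) for its role in consensus and Bullo (2022) for the positivity of the Laplacian exponential. The rotational part of (2) is in Lee and Ahn (2017), and Thunberg et al. (2017, Lemma 4) obtain generic full rank of a consensus limit by a translation argument. The last step of Section 4.2 is the usual extinction estimate for homogeneous gradient flows (see Bungert and Burger, 2019). What is offered here is the short, complete proof assembled from these ideas. No result of the cited works is assumed.

Section 2 fixes the notation and the problems. Sections 3 and 4 treat the exponential and the finite-time law. Section 5 contains the two examples, and Section 6 concludes.

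## 2. Preliminaries and Problem Formulation

Throughout, $n\ge2$ and $\|\cdot\|$ is the Frobenius norm. The column of $n$ ones is $\mathbf 1$, the $i$-th unit row vector is $\mathbf e_i$, and $\|\mathbf y\|_1=\sum_j|y_j|$.

### 2.1 The special Euclidean group

Let $\mathcal A$ be the affine space of matrices
$$
(\mathbf Q,\mathbf q):=\begin{bmatrix}\mathbf Q&\mathbf q\\ \mathbf 0&1\end{bmatrix},\qquad \mathbf Q\in\mathbb R^{3\times3},\quad \mathbf q\in\mathbb R^3 .
$$
Those with $\mathbf Q\in SO(3)$ form the group $SE(3)$. An element $\mathbf T=(\mathbf R,\mathbf p)$ of $SE(3)$ acts on $\mathcal A$ by $\mathbf T(\mathbf Q,\mathbf q)=(\mathbf R\mathbf Q,\mathbf R\mathbf q+\mathbf p)$. The translation cancels in a difference and $\mathbf R$ preserves lengths, so
$$
\|\mathbf T\mathbf X-\mathbf T\mathbf Y\|=\|\mathbf X-\mathbf Y\|,\qquad \mathbf X,\mathbf Y\in\mathcal A. \tag{1}
$$

For nonsingular $\mathbf Q=[\mathbf z_1,\mathbf z_2,\mathbf z_3]$, let $\mathbf u_1$ and $\mathbf u_2$ be the unit vectors along $\mathbf z_1$ and $\mathbf z_2-(\mathbf z_2\cdot\mathbf u_1)\mathbf u_1$, and put
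$$
\Pi(\mathbf Q,\mathbf q):=\big([\mathbf u_1,\mathbf u_2,\mathbf u_1\times\mathbf u_2],\ \mathbf q\big)\in SE(3).
$$
This is the Gram–Schmidt process, with the last sign chosen to give determinant one. The map $\Pi$ is smooth on the open set of invertible elements of $\mathcal A$. Rotations respect dot and cross products, so on that set
$$
\Pi(\mathbf T\mathbf X)=\mathbf T\,\Pi(\mathbf X),\qquad \mathbf T\in SE(3). \tag{2}
$$

### 2.2 Graph theory

Let $\mathcal G$ be a fixed directed graph on $\{1,\dots,n\}$ without loops, and let $\mathcal N_i$ be the set of $j$ for which $(i,j)$ is an edge. The Laplacian is given by $(\mathbf L\mathbf x)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$, so that $\mathbf L\mathbf 1=\mathbf 0$.

If $\mathcal G$ is undirected, $\sum_{\{i,j\}}$ denotes a sum counting each edge once. Then $\mathbf L$ is symmetric and $\mathbf x^\top\mathbf L\mathbf x=\sum_{\{i,j\}}(x_i-x_j)^2$. For connected $\mathcal G$ this form vanishes only on constant vectors, so the smallest nonzero eigenvalue $\lambda_2>0$ satisfies
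$$
\sum_{\{i,j\}}(x_i-x_j)^2\ge\lambda_2\sum_i x_i^2\qquad\text{whenever }\sum_i x_i=0. \tag{3}
$$

### 2.3 Problem formulation

The pose $\mathbf T_i=(\mathbf R_i,\mathbf p_i)\in SE(3)$ obeys
$$
\dot{\mathbf T}_i=\mathbf T_i\boldsymbol\Xi_i,\qquad 
\boldsymbol\Xi_i=\begin{bmatrix}\boldsymbol\omega_i^\wedge&\mathbf v_i\\ \mathbf 0&0\end{bmatrix},
$$
where $\boldsymbol\omega_i$ and $\mathbf v_i$ are the angular and linear velocities in the body frame and $\boldsymbol\omega^\wedge\mathbf x=\boldsymbol\omega\times\mathbf x$.

**Assumption 1.** Agent $i$ knows $\boldsymbol\Xi_i$ exactly. For each $j\in\mathcal N_i$, it knows $\mathbf T_{ij}:=\mathbf T_i^{-1}\mathbf T_j$ exactly and receives the estimator state of agent $j$.

**Assumption 2.** $\mathcal G$ has a spanning tree, that is, some vertex $r$ can be reached from every vertex by a directed path.

The error of an estimate $\hat{\mathbf T}_i\in SE(3)$ is the transformation $\hat{\mathbf T}_i\mathbf T_i^{-1}$.

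**Problem 2.1 (Asymptotic localization).** Achieve $\hat{\mathbf T}_i\mathbf T_i^{-1}\to\mathbf T_c^{-1}$ for all $i$, with one constant $\mathbf T_c\in SE(3)$.

**Problem 2.2 (Finite-time localization).** Achieve $\hat{\mathbf T}_i=\mathbf T_c^{-1}\mathbf T_i$ for all $i$ from some finite time on.

## 3. Distributed Estimation of a Common Reference Frame

### 3.1 The estimation law

Agent $i$ keeps a matrix $\mathbf P_i=(\mathbf Q_i,\mathbf q_i)\in\mathcal A$. Both laws of [TA] have the form
$$
\dot{\mathbf P}_i=-\boldsymbol\Xi_i\mathbf P_i+\sum_{j\in\mathcal N_i}\frac{\mathbf T_{ij}\mathbf P_j-\mathbf P_i}{\|\mathbf T_{ij}\mathbf P_j-\mathbf P_i\|^{\alpha}},\qquad 0\le\alpha<1, \tag{4}
$$
where a fraction with zero numerator is zero. The last row of the right-hand side vanishes, so (4) is a differential equation on $\mathcal A^n$. The asymptotic law is the case $\alpha=0$.

### 3.2 Analysis

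Put $\mathbf S_i:=\mathbf T_i\mathbf P_i$, so that $\dot{\mathbf S}_i=\mathbf T_i(\dot{\mathbf P}_i+\boldsymbol\Xi_i\mathbf P_i)$. Multiplication by $\mathbf T_i$ turns $\mathbf T_{ij}\mathbf P_j-\mathbf P_i$ into $\mathbf S_j-\mathbf S_i$, and by (1) the two have the same norm. For every $\alpha$, therefore, (4) is equivalent to
$$
\dot{\mathbf S}_i=\sum_{j\in\mathcal N_i}\frac{\mathbf S_j-\mathbf S_i}{\|\mathbf S_j-\mathbf S_i\|^{\alpha}}. \tag{5}
$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold and let $\alpha=0$. There is exactly one row vector $\mathbf w$ with $\mathbf w\mathbf L=\mathbf 0$ and $\mathbf w\mathbf 1=1$, and it is nonnegative. Put $\mathbf S_c:=\sum_jw_j\mathbf S_j(0)$. There is $\varepsilon\in(0,1)$, depending only on $\mathcal G$, such that for all initial data, all $i$ and all $t\ge0$,*
$$
\|\mathbf S_i(t)-\mathbf S_c\|\le2(1-\varepsilon)^{\lfloor t\rfloor}\max_j\|\mathbf S_j(0)-\mathbf S_c\|. \tag{6}
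$$

**Proof.** The matrix $n\mathbf I-\mathbf L$ is entrywise nonnegative, and its $(i,j)$ entry is positive for every edge $(i,j)$. Hence
$$
\mathbf M(t):=e^{-t\mathbf L}=e^{-nt}\sum_{k\ge0}\frac{t^k}{k!}(n\mathbf I-\mathbf L)^k
$$
is nonnegative, and a path from $i$ to $r$ gives $M_{ir}(1)>0$. The rows of $\mathbf M(t)$ sum to one because $\mathbf L\mathbf 1=\mathbf 0$. For small $\varepsilon\in(0,1)$, the matrix $\mathbf N:=\mathbf M(1)-\varepsilon\mathbf 1\mathbf e_r$ is thus nonnegative with row sums $1-\varepsilon$.

If a row vector $\mathbf y$ has zero sum, then $\mathbf y\mathbf M(1)=\mathbf y\mathbf N$, and the triangle inequality gives $\|\mathbf y\mathbf M(1)\|_1\le(1-\varepsilon)\|\mathbf y\|_1$. Right multiplication by any $\mathbf M(s)$, $s\ge0$, preserves the sum of a row vector and does not increase its $\ell^1$ norm. Iterating,
$$
\|\mathbf y\mathbf M(t)\|_1\le(1-\varepsilon)^{\lfloor t\rfloor}\|\mathbf y\|_1\qquad\text{whenever }\mathbf y\mathbf 1=0. \tag{7}
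$$

Since $\mathbf L$ is singular, some $\mathbf w\ne\mathbf 0$ satisfies $\mathbf w\mathbf L=\mathbf 0$, and hence $\mathbf w\mathbf M(t)=\mathbf w$. By (7) its sum is not zero, so we may scale it to have $\mathbf w\mathbf 1=1$. Now (7) with $\mathbf y=\mathbf e_i-\mathbf w$ shows that the $i$-th row of $\mathbf M(t)$ tends to $\mathbf w$. Thus $\mathbf w$ is unique and nonnegative, and $\|\mathbf y\|_1\le2$. Finally, the solution of (5) is $\mathbf S_i(t)=\sum_jM_{ij}(t)\mathbf S_j(0)$, so
$$
\mathbf S_i(t)-\mathbf S_c=\sum_j\big(\mathbf y\mathbf M(t)\big)_j\,\big(\mathbf S_j(0)-\mathbf S_c\big),
$$
and (7) gives (6). ∎

By (1), the bound (6) also holds for $\|\mathbf P_i(t)-\mathbf T_i(t)^{-1}\mathbf S_c\|$. This is Lemma 3.1 of [TA].

### 3.3 Construction of frame transformations

In [TA], the estimate $\hat{\mathbf T}_i=(\hat{\mathbf R}_i,\hat{\mathbf p}_i)$ is formed by orthonormalizing $\mathbf Q_i$ to get $\hat{\mathbf R}_i^\top$ and setting $\hat{\mathbf p}_i=-\hat{\mathbf R}_i\mathbf q_i$. In other words, $\hat{\mathbf T}_i=\Pi(\mathbf P_i)^{-1}$. Whenever $\mathbf S_i$ is invertible, (2) therefore gives
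$$
\hat{\mathbf T}_i\mathbf T_i^{-1}=\Pi(\mathbf S_i)^{-1}. \tag{8}
$$
The upper left block of $\mathbf S_c$ is
$$
\mathbf Q_c=\sum_jw_j\mathbf R_j(0)\mathbf Q_j(0). \tag{9}
$$

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $\alpha=0$.*

*(i) For any initial poses, $\det\mathbf Q_c\ne0$ for almost every $(\mathbf P_1(0),\dots,\mathbf P_n(0))\in\mathcal A^n$.*

*(ii) If $\det\mathbf Q_c\ne0$, the estimates are defined for all large $t$, and $\hat{\mathbf T}_i\mathbf T_i^{-1}\to\mathbf T_c^{-1}$ exponentially for every $i$, where $\mathbf T_c:=\Pi(\mathbf S_c)$.*

**Proof.** (i) By (9), $\det\mathbf Q_c$ is a polynomial in the initial data. It equals $1$ when $\mathbf Q_j(0)=\mathbf R_j(0)^\top$ for all $j$, and a nonzero real polynomial vanishes only on a set of Lebesgue measure zero.

(ii) The map $\mathbf X\mapsto\Pi(\mathbf X)^{-1}$ is smooth near $\mathbf S_c$, hence Lipschitz on a neighborhood of it. Apply (6) and (8). ∎

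**Remark 1.** Let $\mathbf Z_0$ be the $3n\times3$ stack of the matrices $\mathbf R_j(0)\mathbf Q_j(0)$, so that $\mathbf Q_c=(\mathbf w\otimes\mathbf I_3)\mathbf Z_0$. In [TA] the $\mathbf Q_j(0)$ are nonsingular, and the range of $\mathbf Z_0$ is required to meet the kernel of $\mathbf w\otimes\mathbf I_3$ trivially. As $\mathbf Z_0$ is then injective, that requirement is exactly $\det\mathbf Q_c\neq0$.

## 4. Finite-Time Frame Localization

### 4.1 The finite-time law

Now take $0<\alpha<1$ in (4). Each summand in (5) has norm $\|\mathbf S_j-\mathbf S_i\|^{1-\alpha}$, so the right-hand side is continuous and local solutions exist. The argument below applies to every solution and does not need uniqueness.

### 4.2 Analysis

Put
$$
\mathbf S_c:=\frac1n\sum_i\mathbf S_i(0),\qquad V:=\frac12\sum_i\|\mathbf S_i-\mathbf S_c\|^2,\qquad \kappa:=(2\lambda_2)^{1-\alpha/2}.
$$

**Theorem 4.1.** *Let Assumption 1 hold, let $\mathcal G$ be connected and undirected, and let $0<\alpha<1$. Every solution of (4) extends to all $t\ge0$, $V$ is nonincreasing along it, and $\mathbf S_i(t)=\mathbf S_c$ for all $i$ and all*
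$$
t\ge t_c:=\frac{2V(0)^{\alpha/2}}{\kappa\alpha}. \tag{10}
$$

**Proof.** Each edge contributes opposite terms to (5) at its two ends, so the mean of the $\mathbf S_i$ stays equal to $\mathbf S_c$. Pairing the same terms gives
$$
\dot V=-\sum_{\{i,j\}}d_{ij}^{\,2-\alpha},\qquad d_{ij}:=\|\mathbf S_i-\mathbf S_j\|.
$$
So $V$ is nonincreasing, and solutions of (5) stay bounded and extend to all $t\ge0$.

Let $E:=\sum_{\{i,j\}}d_{ij}^2$. Applying (3) to each matrix entry gives $E\ge2\lambda_2V$. Since $d_{ij}\le E^{1/2}$, as long as $V>0$ we have
$$
-\dot V\ \ge\ E^{-\alpha/2}\sum_{\{i,j\}}d_{ij}^2\ =\ E^{1-\alpha/2}\ \ge\ \kappa V^{1-\alpha/2}.
$$
Thus $V^{\alpha/2}$ decreases at rate at least $\kappa\alpha/2$ while it is positive. It reaches zero by time $t_c$ and stays there. ∎

**Corollary 2.** *Under the hypotheses of Theorem 4.1, $\mathbf S_c$ is invertible for almost every initialization. Whenever it is, $\hat{\mathbf T}_i(t)=\mathbf T_c^{-1}\mathbf T_i(t)$ for all $i$ and all $t\ge t_c$, where $\mathbf T_c:=\Pi(\mathbf S_c)$.*

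**Proof.** The proof of Corollary 1(i) applies with $w_j=1/n$. For the second claim, put $\mathbf S_i=\mathbf S_c$ in (8). ∎

**Remark 2.** The bound (10) is the one reached at the end of the proof of Theorem 4.1 in [TA]. The statement of that theorem omits the factor $2$. Example 1 shows that it is false without this factor.

### 4.3 Relation between actual and estimated transformations

The conclusion is written in [TA] as $\hat{\mathbf T}_i(t)\to\mathbf T_c^{-1}\mathbf T_i(t)$, with a moving right-hand side. Under the finite-time law the two sides are eventually equal. Under the asymptotic law, Corollary 1 gives convergence of the error in $SE(3)$ for arbitrary motions.

One may also ask about the matrix difference
$$
\hat{\mathbf T}_i-\mathbf T_c^{-1}\mathbf T_i=\big(\hat{\mathbf T}_i\mathbf T_i^{-1}-\mathbf T_c^{-1}\big)\mathbf T_i .
$$
In the setting of Corollary 1(ii), its rotation block always tends to zero exponentially. Since $\|\mathbf T_i\|^2=4+\|\mathbf p_i\|^2$, so does the whole difference if $\|\mathbf p_i(t)\|$ grows subexponentially, in particular if $\mathbf v_i$ is bounded. Example 2 shows that this reading needs some restriction on the motion, although [TA] states none.

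## 5. Examples

**Example 1 (The settling-time bound is attained).** Join two agents by an undirected edge, let $0<\alpha<1$, and put $d=\|\mathbf S_1-\mathbf S_2\|$ with $d(0)>0$. By (5), $\dot d=-2d^{1-\alpha}$ while $d>0$, so the settling time is exactly $d(0)^\alpha/(2\alpha)$. Here $\lambda_2=2$, $\kappa=2^{2-\alpha}$ and $V(0)=d(0)^2/4$, and (10) gives this same value.

**Example 2 (An escaping agent).** Take two agents with the single edge $(1,2)$ and $\alpha=0$. Let $\mathbf T_2=\mathbf I_4$ and $\mathbf T_1(t)=(\mathbf I_3,[e^t,0,0]^\top)$. With $\mathbf J=([0,0,1]^\top)^\wedge$, initialize so that $\mathbf S_2(0)=\mathbf I_4$ and $\mathbf S_1(0)=(\mathbf I_3+\mathbf J,\mathbf 0)$. Then $\mathbf T_c=\mathbf I_4$ and $\mathbf S_1(t)=(\mathbf I_3+e^{-t}\mathbf J,\mathbf 0)$. Hence $\Pi(\mathbf S_1(t))$ is the rotation about the third axis through the angle $\theta=\arctan e^{-t}$. By (8), the error $\hat{\mathbf T}_1\mathbf T_1^{-1}$ tends to $\mathbf I_4$, whereas
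$$
\|\hat{\mathbf p}_1-\mathbf p_1\|=2e^t\sin(\theta/2)\to1 .
$$

## 6. Conclusion

Identities (1) and (2) reduce both localization laws of [TA] to the consensus equation (5) and the error formula (8). On a graph with a spanning tree, subtracting a constant column from $e^{-\mathbf L}$ gives exponential convergence of the first law. On a connected undirected graph, comparing each edge term with the total gives finite-time convergence of the second, with a bound attained by two agents. In both cases the poses are recovered up to a common transformation for every initialization outside the zero set of one nonzero polynomial.

## References

Bhat, S.P. and Bernstein, D.S. (2000). Finite-time stability of continuous autonomous systems. *SIAM Journal on Control and Optimization*, 38(3), 751–766.

Bullo, F. (2022). *Lectures on Network Systems*, edition 1.6. Kindle Direct Publishing.

Bungert, L. and Burger, M. (2019). Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. arXiv:1906.09856.

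Gaubert, S. and Qu, Z. (2013). Dobrushin's ergodicity coefficient for Markov operators on cones. arXiv:1307.4649.

Lee, B.-H. and Ahn, H.-S. (2017). Formation control and network localization via distributed global orientation estimation in 3-D. arXiv:1708.03591.

Markdahl, J., Thunberg, J., and Gonçalves, J. (2016). Almost global consensus on the $n$-sphere. arXiv:1609.04885.

Moreau, L. (2004). Stability of continuous-time distributed consensus algorithms. arXiv:math/0409010.

Ren, W., Beard, R.W., and McLain, T.W. (2004). Coordination variables and consensus building in multiple vehicle systems. In *Cooperative Control*, Lecture Notes in Control and Information Sciences 309, 171–188. Springer.

Sarlette, A. and Sepulchre, R. (2009). Consensus optimization on manifolds. *SIAM Journal on Control and Optimization*, 48(1), 56–76.

Stroock, D.W. (2005). *An Introduction to Markov Processes*. Springer.

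Thunberg, J., Markdahl, J., and Gonçalves, J. (2017). Dynamic controllers for column synchronization of rotation matrices: a QR-factorization approach. arXiv:1708.03549.

[TA] Tran, Q.V. and Ahn, H.-S. (2019). Multi-agent localization of a common reference coordinate frame: an extrinsic approach. arXiv:1905.03924.

Tran, Q.V., Trinh, M.H., Zelazo, D., Mukherjee, D., and Ahn, H.-S. (2019). Finite-time bearing-only formation control via distributed global orientation estimation. *IEEE Transactions on Control of Network Systems*, 6(2).

Tron, R. and Vidal, R. (2014). Distributed 3-D localization of camera sensor networks from 2-D image measurements. *IEEE Transactions on Automatic Control*, 59(12).
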